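# Polynomial Invariants of All Degrees for Affine Probabilistic Loops: Computable without Exponential Growth, Undecidable with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial invariant of a probabilistic loop is a polynomial in the program variables and the step counter that is a martingale from every initial state. Existing synthesis methods work one degree at a time. We ask whether the degree bound can be dropped for affine loops $x:=A(r)x+b(r)$. Here $A$ and $b$ are polynomial in fresh samples $r$, which have finite moments of all orders and may have unbounded support.

Suppose that every product of the matrices $A(r)$ has all its eigenvalues in the closed unit disc. We show that the invariants are then in degree-preserving linear bijection with the invariant ring of a compact group. Under this promise, and for effectively given data, an algorithm computes finitely many polynomials from which all invariants of all degrees are obtained. The bijection and the algorithm extend to a class of nonlinear triangular loops.

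Without the eigenvalue condition, it is undecidable whether a non-constant invariant exists. This holds for a fair choice between two integer matrices of a fixed dimension. For every $\varepsilon>0$, it also holds for a biased choice between two rational matrices of norm at most $1+\varepsilon$.

## 1 Introduction

Martingales are the probabilistic counterpart of conserved quantities. Together with the Optional Stopping Theorem (OST), they give equations between the moments of program variables at termination [2, 6]. Schreuder, Winkler, Kovács and Ong [19] recently justified this method for loops $x:=Ax+Br$ with samples of unbounded support. They assume that the eigenvalues of $A$ have modulus at most $1$ and that enough moments of the runtime are finite. Their procedure fixes a set of monomials and solves a linear system, and they make no claim of completeness.

**Problem setting.** If such a search fails, one can raise the degree and try again. If it succeeds, further invariants may still exist in higher degrees. We therefore ask:

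> Can one compute a finite description of *all* polynomial invariants of a probabilistic loop? Can one at least decide whether there is a non-constant one?

For nondeterministic affine programs, the corresponding question has a positive answer. Müller-Olm and Seidl [16] computed the valid polynomial equations of bounded degree. Hrushovski, Ouaknine, Pouly and Worrell [12] then removed the bound. Those equations form an ideal, so Hilbert's basis theorem guarantees a finite description. Martingales are not closed under multiplication, so it is not clear that they have any finite description.

```
while z ≤ 0 do
    c ~ Bernoulli(1/2);   η ~ Normal(0,1)
    z := z + (x − y)²
    if c = 1 then x := (x + y)/2 + η
             else y := (x + y)/2 + η
```
*Figure 1. A loop with branching, a nonlinear update and unbounded support.*

**Our approach.** In the absence of exponential growth, the diagonal blocks of the update matrices generate a compact monoid. Its elements of least rank determine a compact group $K$. A maximum principle shows that the polynomials invariant under $K$ parametrise the martingales of the loop. For Figure 1, this gives one invariant for each monomial $y^iz^j$, and these form a basis of all invariants.

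With exponential growth, we encode Diophantine equations in the exponents of a martingale. The averaging step of Figure 1 lets us multiply a monomial by a linear function of its exponent, using only linear substitutions. A congruence argument excludes all unintended martingales.

**Our contributions.** Proofs are given in the appendices.

- We describe all polynomial invariants of *tame* loops by a finitely generated algebra (Theorem 1). Tame loops include all affine loops without exponential growth, and nonlinear loops such as Figure 1.
- We compute generators of this algebra for effectively given loops that are promised to be tame (Theorem 2).
- For affine loops without exponential growth, the number of invariants in each degree does not depend on the branch probabilities or on the additive noise. If a non-constant invariant exists, then there is one of degree at most $2$ (Corollary 1).
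- For general affine loops, the existence of a non-constant invariant is undecidable, even with an arbitrarily small rate of exponential growth (Theorem 3 and Corollary 2).

## 2 Probabilistic Loops and Invariants

We consider probabilistic transition systems that consist of one loop. Throughout, $0\in\mathbb N$.

**Definition 1 (Loops).** A *loop* has the form

$$\textbf{while }\phi(x)\textbf{ do }\ x:=F(x,r),$$

where $x\in\mathbb R^n$, the guard $\phi$ is semialgebraic, and $F$ is a polynomial map. The vector $r$ is drawn afresh from a fixed distribution in each iteration. Its coordinates are independent and have finite moments of all orders. We write $\Sigma$ for its support.

The loop is *affine* if $F(x,r)=A(r)x+b(r)$. It is *effective* if:

- the coefficients of $F$ are given algebraic numbers;
- the moments of the samples are algebraic and computable;
- the support of each sample is a given finite union of points and closed intervals, with algebraic or infinite endpoints.

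Samples with finite support express probabilistic branching. We write $x^{[k]}$ for the state after $k$ executions of the body, ignoring the guard. The runtime is $T=\inf\{k:\neg\phi(x^{[k]})\}$.

**Definition 2 (Pre-expectation and invariants).** The *pre-expectation* of $f\in\mathbb R[x]$ is the polynomial $Pf(x)=\mathbb E\,f(F(x,r))$. An *invariant* is a polynomial $m(x,k)$ such that

$$P\,m(\cdot,k+1)=m(\cdot,k)\qquad\text{for all }k\in\mathbb N .$$

Its *degree* is its degree in $x$.

This is the notion of step-wise invariant in [19]. It says that $m(x^{[k]},k)$ is a martingale from every initial state.

For an affine loop, let $\nu(d)$ be the dimension of the space of invariants of degree at most $d$, modulo those of smaller degree. Let $H_d$ denote the homogeneous polynomials of degree $d$. The following lemma restates the usual moment recurrences [3, 15].

**Lemma 1 (Invariants and eigenvalues).** *Let $U=\bigcup_j\ker(P-I)^j\subseteq\mathbb R[x]$. The map $m\mapsto m(\cdot,0)$ is a linear bijection from the invariants onto $U$, with inverse $f\mapsto P^{-k}f$.*

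*For an affine loop, this bijection preserves degrees. Moreover, $\nu(d)$ is the algebraic multiplicity of the eigenvalue $1$ of*

$$P_d:H_d\to H_d,\qquad P_df(x)=\mathbb E\,f(A(r)x).$$

We next extend the eigenvalue condition of [19] to branching and nonlinear loops.

**Definition 3 (Tame loops).** A loop is *tame* if its variables are split into blocks $x_1,\dots,x_v$ with updates

$$x_i:=D_i(r)\,x_i+b_i(x_1,\dots,x_{i-1},r),$$

where $D_i$ and $b_i$ are polynomial, and the matrices $D(r)=\operatorname{diag}(D_1(r),\dots,D_v(r))$, $r\in\Sigma$, generate a bounded monoid.

An affine loop is *without exponential growth* if every finite product of matrices $A(r)$, $r\in\Sigma$, has only eigenvalues of modulus at most $1$.

**Lemma 2.** *An affine loop without exponential growth becomes tame after a linear change of variables. For effective loops, such a change is computable.*

In particular, all linear programs of [19] are tame in suitable coordinates. Figure 1 is tame with blocks $(x,y)$ and $z$, because its matrices $D(r)$ are stochastic.

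## 3 Martingales and the Optional Stopping Theorem

Invariants are useful when their expectation is preserved until termination. Suppose that $T<\infty$ almost surely from every input. Call a polynomial $m$ *sound* if, for every input and every $k\in\mathbb N$, the variable $m(x^{[T]},k+T)$ is integrable and

$$\mathbb E\,m(x^{[T]},k+T)=m(x^{[0]},k).$$

The next statement connects our results to this property. Part (ii) uses the dominating-function condition **dui** of [19].

**Proposition 1 (Soundness).** *Suppose that the guard has non-empty interior and that one of the following holds.*

1. *For every input, $T$ is bounded.*
2. *The loop is tame and, for every input, all moments of $T$ are finite.*

*Then the sound polynomials are exactly the invariants.*

In Figure 1, the variable $z$ never decreases. From any state, an iteration ends with $|x-y|\ge1$ with probability at least $\mathbb P(|\eta|\ge1)$. Hence $T$ has an exponential tail, and the proposition applies.

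## 4 Polynomial Invariants of Tame Loops

Fix a tame loop. Let $S$ be the Euclidean closure of the monoid generated by $\{D(r):r\in\Sigma\}$. It is compact. Let $\rho$ be the least rank of an element of $S$.

**Lemma 3 (The group of a loop).** *The monoid $S$ contains an idempotent $e$ of rank $\rho$. For any such $e$, with $W=e\mathbb R^n$, the set*

$$K=\{ese|_W:s\in S\}$$

*is a compact subgroup of $\mathrm{GL}(W)$.*

### 4.1 Constructing All Martingales

Let $\mathbb R[W]^K$ be the ring of $K$-invariant polynomials on $W$, and put

$$\mathcal R=\{f\circ e: f\in\mathbb R[W]^K\}\subseteq\mathbb R[x].$$

Invariant rings of compact groups are finitely generated [9]. Hence $\mathcal R$ is a finitely generated algebra.

In a tame loop, every polynomial $g$ lies in a finite-dimensional $P$-invariant space (Appendix B). So for large $k$ there is a unique closed form

$$\mathbb E\big[g(x^{[k]})\mid x^{[0]}=x\big]=\sum_{\lambda\ne0}\lambda^k\,c_\lambda(x,k),$$

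with finitely many non-zero polynomials $c_\lambda$. We keep the term with $\lambda=1$ and reverse time:

$$m_g(x,k):=c_1(x,-k).$$

**Theorem 1 (All invariants).** *For a tame loop, $g\mapsto m_g$ is a linear bijection from $\mathcal R$ onto the space of all invariants. If the loop is affine, this bijection preserves degrees.*

Thus, if $g_1,\dots,g_l$ generate $\mathcal R$, the invariants are exactly the $m_g$ with $g$ a polynomial in $g_1,\dots,g_l$. The multiplication takes place in $\mathcal R$, before passing to martingales.

**Example 1.** In Figure 1, the powers of the matrix for $c=1$ converge to $e:(x,y,z)\mapsto(y,y,z)$. Every element of $S$ fixes the plane $W=\{x=y\}$ pointwise. Hence $\rho=2$, the group $K$ is trivial, and $\mathcal R=\mathbb R[y,z]$. The invariants $m_{y^iz^j}$ form a basis of all invariants. For instance,

$$m_y=\frac{x+y}2,\qquad m_{y^2}=\frac{x^2+xy+y^2-k}{3}+\frac29,\qquad m_z=z+\frac43(x-y)^2-\frac43k-\frac{16}9 .$$

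**Corollary 1 (Counting invariants).** *For an affine loop without exponential growth,*

$$\sum_{d\ge0}\nu(d)\,\tau^d=\int_K\frac{d\gamma}{\det(I-\tau\gamma)},$$

*where $d\gamma$ is the Haar probability measure. This is a rational function, and it depends only on the set $\{A(r):r\in\Sigma\}$. If the loop has a non-constant invariant, then it has one of degree at most $2$.*

**Example 2.** Consider a loop on $\mathbb R^3$ that rotates by $\arccos(3/5)$ about one of two coordinate axes, chosen at random, and then adds noise. Here $K=\mathrm{SO}(3)$ and $\mathcal R=\mathbb R[\|x\|^2]$. For all positive branch probabilities and all noise with finite moments, there is one new invariant in each even degree and none in odd degrees.

### 4.2 Computing the Generators

The monoid $S$ is defined by a Euclidean closure, which is not directly accessible. We first determine $\rho$ from second moments of exterior powers. This tells us when to stop a search for $e$. After that, Zariski closures suffice to recover the invariants of $K$.

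**Theorem 2 (Synthesis without a degree bound).** *There is an algorithm that, given an effective tame loop, computes an idempotent $e$ as in Lemma 3 and finitely many generators of $\mathcal R$. For each $g\in\mathcal R$ with algebraic coefficients, $m_g$ is computable. The same holds for effective affine loops without exponential growth.*

**Remark 1.** Tameness is a promise in Theorem 2, since boundedness of a matrix monoid is undecidable [5]. It holds whenever all $D(r)$, $r\in\Sigma$, are non-expanding in a common norm. For a constant update matrix, the absence of exponential growth is just the eigenvalue test of [19].

## 5 Polynomial Invariants of Loops with Exponential Growth

We now consider the simplest branching loop body:

$$c\sim\mathrm{Bernoulli}(p);\qquad x:=A_c\,x. \tag{1}$$

For $Q\in\mathbb Z[a_1,\dots,a_N]$, let

$$Z_Q(d)=\#\{\alpha\in\mathbb N^N:\ \alpha_1+\dots+\alpha_N=d,\ Q(\alpha)=0\}.$$

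**Theorem 3 (Invariants count Diophantine solutions).** *From $Q$ one can compute a loop body (1) such that*

$$\nu(d+1)=Z_Q(d)\qquad\text{for all }d\ge0 .$$

*Either one of the following can be required in addition.*

- *(a) The coin is fair and $A_0,A_1$ are integer matrices. Their dimension depends only on $N$ and on a given upper bound for $\deg Q$.*
- *(b) For a given rational $\varepsilon>0$, the matrices are rational and $\|A_0\|_2,\|A_1\|_2\le1+\varepsilon$. Each of them has only eigenvalues of modulus at most $1$. The bias $p$ is rational and depends only on $\varepsilon$.*

The construction has four steps.

1. Express $Q(\alpha)=0$ by linear functional equations for a polynomial containing $x^\alpha$.
2. Turn these equations into a self-adjoint fixed-point problem.
3. Simulate all substitutions by two matrices.
4. Store the coefficients of the equations in further program variables.

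**Corollary 2 (Undecidability).** *The existence of a non-constant invariant is $\Sigma^0_1$-complete for loops of type (a) in some fixed dimension. It is also $\Sigma^0_1$-complete for loops of type (b), for every fixed rational $\varepsilon>0$. In both classes, the least degree of a non-constant invariant has no computable upper bound. These statements remain true if independent standard normal noise is added to every variable.*

*The existence of a non-constant sound polynomial is $\Sigma^0_1$-complete for loops of type (a) in some fixed dimension, with a linear guard under which the runtime is bounded for every input.*

In case (b), each branch taken alone is a linear program in the sense of [19]. If $1+\varepsilon$ is replaced by $1$, then Theorem 2 computes all invariants.

**Example 3.** For $Q=a_2-a_1^2$, new non-constant invariants appear exactly in the degrees $j^2+j+1$. The series $\sum\nu(d)\tau^d$ is not rational. So these invariants are not in degree-preserving linear bijection with any finitely generated graded commutative algebra.

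**Remark 2.** Two matrices are necessary. For a constant algebraic matrix $A$, the eigenvalues of $P_d$ are the products of $d$ eigenvalues of $A$. The lattice of multiplicative relations among the non-zero eigenvalues is computable [13]. Linear programming decides whether it contains a non-zero non-negative vector.

## 6 Related Work

Martingale invariants have been synthesised from templates [6, 19] and from seed expressions by Doob's decomposition [2]. Moment recurrences give closed forms for individual moments [3, 15]. In each case the degree or the seed is an input.

Müllner, Moosbrugger and Kovács [17] study the ideal of relations among moments up to a *fixed* order. They compute it for moment-computable loops, which include (1). Their uncomputability result uses guards, and their Skolem-hardness result uses nonlinear updates. Theorem 3 uses neither, and each fixed degree is decidable by linear algebra. The only source of undecidability is the unbounded degree.

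Theorem 2 is a probabilistic counterpart of [12], and it uses that algorithm and Derksen's [8] as subroutines. Corollary 2 shows that no such counterpart exists for all affine loops.

Several ingredients are classical. Lemma 3 is the matrix case of the structure theory of compact semigroups [11]. Describing harmonic functions by their values on a limit set is the idea behind Poisson boundaries. Lemma 2 rests on a boundedness theorem in Protasov and Voynov [18], who also use Kronecker squares to test growth.

Encoding a Diophantine equation in exponents by Euler operators is known for partial differential equations with polynomial coefficients [1, 7]. Reducing to two matrices by a cyclic shift goes back at least to [4], and Step 3 also uses Higman's linearisation [10]. The new parts of the reduction are the realisation of Euler operators by constant-coefficient substitution equations, and the passage to a Markov operator with no further martingales.

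## 7 Conclusion

For effective affine loops without exponential growth, and more generally for effective tame loops, polynomial invariants can be synthesised without a degree bound. They are parametrised by the invariants of a compact group. For affine loops, allowing any fixed positive rate of exponential growth makes their existence undecidable.

We have not bounded the complexity of Theorem 2 or implemented it. We also leave open the case of several program locations, and the existence problem for commuting matrices with exponential growth.

## A Proofs of Sections 2 and 3

**Proof of Lemma 1.** Let $m$ be an invariant and write $m_k=m(\cdot,k)$. The identity $Pm_{k+1}=m_k$ is polynomial in $k$, so it holds for all $k\in\mathbb Z$. Hence $(P-I)m_k=m_{k-1}-m_k$. It follows that $(P-I)^jm_k=0$ once $j$ exceeds the degree of $m$ in $k$. So every $m_k$ lies in $U$.

The operator $P$ is invertible on $U$, and for $f\in U$,

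$$P^{-k}f=\sum_{j\ge0}\binom{-k}{j}(P-I)^jf .$$

The sum is finite, so it is a polynomial in $x$ and $k$, and it is an invariant. Every invariant satisfies $m_k=P^{-k}m_0$. This gives the bijection.

For an affine loop, $P$ does not raise degrees, so $m$ and $m_0$ have the same degree. On polynomials of degree at most $d$, the operator $P$ is block triangular with diagonal blocks $P_0,\dots,P_d$. This gives the formula for $\nu(d)$. ∎

**Proof of Lemma 2.** Choose a longest chain of real subspaces that are invariant under all $A(r)$, $r\in\Sigma$. In a suitably ordered adapted basis, these matrices are block lower triangular. The polynomial entries above the diagonal blocks vanish on $\Sigma$ and can be deleted.

Each diagonal block generates an irreducible semigroup, and all elements of its closure have spectral radius at most $1$. An irreducible semigroup of real matrices with bounded spectral radii is bounded [18, Proposition 2]. So the loop is tame.

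For an effective loop, $\Sigma$ is semialgebraic. The existence of an invariant chain with prescribed dimensions is then a first-order statement over the reals. Quantifier elimination finds a longest chain and an algebraic adapted basis. ∎

**Proof of Proposition 1.** Let $m$ be sound and let the input $x$ satisfy the guard. Conditioning on the first step gives $m(x,k)=\mathbb E\,m(x^{[1]},k+1)$. Both sides are polynomials in $x$, and they agree on an open set. So $m$ is an invariant.

Conversely, let $m$ be an invariant, and fix the input and $k$. Then $M_j=m(x^{[j]},k+j)$ is a martingale. In the first case, the OST for bounded stopping times applies.

In the second case, put $Y_j=1+\sum_{l\le j}(1+\|r^{[l]}\|)$. Products of the diagonal blocks are bounded, so

$$\|x_i^{[j]}\|\le C\Big(1+\sum_{l\le j}\big\|b_i\big(x_1^{[l-1]},\dots,x_{i-1}^{[l-1]},r^{[l]}\big)\big\|\Big).$$

By induction on $i$, every block is bounded by a polynomial in $Y_j$. Hence $\sup_j|M_{\min(j,T)}|\le C'Y_T^N$ for some constants $C'$ and $N$. The Cauchy–Schwarz and Minkowski inequalities give

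$$\mathbb E\,Y_T^N\le\sum_j\mathbb P(T=j)^{1/2}\big(\mathbb E\,Y_j^{2N}\big)^{1/2}\le C''\sum_j\mathbb P(T=j)^{1/2}(1+j)^N .$$

This is finite, because $\mathbb P(T=j)$ decays faster than every power of $j$. Dominated convergence gives $\mathbb E\,M_T=M_0$. ∎

## B Proofs of Section 4

For $s\in S$, let $e_s$ be the spectral projection of $s$ for its eigenvalues of modulus $1$.

**Proof of Lemma 3.** The powers of $s\in S$ are bounded. So its eigenvalues have modulus at most $1$, and those of modulus $1$ are semisimple. Choose $k_j\to\infty$ such that $\lambda^{k_j}\to1$ for all the latter. Then $s^{k_j}\to e_s$, so $e_s\in S$. If $s$ has rank $\rho$, then $e_s$ has rank at most $\rho$, and hence exactly $\rho$.

The set $K$ is a compact monoid, since $(ese)(es'e)=e(ses')e$. Each $ese$ has rank $\rho$, so it is invertible on $W$. For $\gamma\in K$, the argument above gives a sequence $\gamma^{k_j}$ that converges to an idempotent of $K$. This idempotent is invertible, so it is the identity. Hence $\gamma^{-1}=\lim\gamma^{k_j-1}\in K$. ∎

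We first treat the diagonal part of the loop. Put

$$\bar Pf(x)=\mathbb E\,f(D(r)x),\qquad \mathcal H=\{f\in\mathbb R[x]:\bar Pf=f\}.$$

Since $S$ is compact, the powers of $\bar P$ are bounded on each $H_d$. So the eigenvalue $1$ is semisimple, and its spectral projection is

$$\bar\pi=\lim_{j\to\infty}\frac1j\sum_{k<j}\bar P^k .$$

**Lemma 4.** *The map $\bar\pi:\mathcal R\to\mathcal H$ is bijective.*

*Proof.* Let $f\in\mathcal H$ and $x\in\mathbb R^n$. Let $Z$ be the set of maximisers of $f$ on the compact set $Sx$. For $y\in Z$ and $r\in\Sigma$ we have $f(D(r)y)\le f(y)$, with equality in expectation. By continuity, equality holds for every $r\in\Sigma$. Since $Z$ is closed,

$$SZ\subseteq Z. \tag{2}$$

*The restriction $f|_W$ determines $f$.* By (2), $Z$ contains a point of $W$. If $f|_W=0$, it follows that $f(x)\le\max_{Sx}f=0$. The same holds for $-f$, so $f=0$.

*The restriction $f|_W$ is $K$-invariant.* Let $x\in W$ and take $sx\in Z$. By Lemma 3, there is $s'\in S$ such that $es'e$ inverts $ese$ on $W$. Then $(es'e)\,sx=x$, so $x\in Z$ by (2). Applying this to $-f$ as well shows that $f$ is constant on $Sx\supseteq Kx$.

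*Every $f\in\mathbb R[W]^K$ is such a restriction.* For $w\in W$ and $s\in S$, we have $(f\circ e)(sw)=f(esew)=f(w)$. Hence $\bar P^k(f\circ e)$ restricts to $f$ for every $k$, and so does $\bar\pi(f\circ e)$.

Thus restriction is a bijection $\mathcal H\to\mathbb R[W]^K$, and its inverse is $f\mapsto\bar\pi(f\circ e)$. ∎

**Proof of Theorem 1.** Give the variables of block $i$ a positive integer weight $\omega_i$. Choose the weights successively, so that every monomial of $b_i$ in the program variables has weight less than $\omega_i$. If $f$ is homogeneous for these weights, then $\bar Pf$ is homogeneous of the same weight, and

$$Pf=\bar Pf+\text{terms of smaller weight}. \tag{3}$$

Let $V$ be the space of polynomials of weight at most $\omega$. It is finite-dimensional and $P$-invariant. So the spectral projection $\pi$ of $P$ onto $U$ is defined on all of $\mathbb R[x]$. The term $c_1(\cdot,k)$ in the closed form of $P^kg$ is $P^k\pi g$, and hence $m_g=P^{-k}\pi g$. By Lemma 1, it suffices to show that $\pi:\mathcal R\cap V\to U\cap V$ is bijective for every $\omega$.

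By (3), $P$ and $\bar P$ have the same characteristic polynomial on $V$. Write it as $(\tau-1)^\mu\chi(\tau)$ with $\chi(1)\neq0$. Choose a polynomial $\psi$ with $\psi\equiv1$ modulo $(\tau-1)^\mu$ and $\psi\equiv0$ modulo $\chi$. On $V$ we have $\pi=\psi(P)$ and $\bar\pi=\psi(\bar P)$. So (3) also holds with $\pi,\bar\pi$ in place of $P,\bar P$.

All elements of $S$ are block diagonal, so they commute with rescaling the blocks. Therefore $\mathcal R$ contains the weighted homogeneous components of its elements. Let $0\ne g\in\mathcal R\cap V$ have top component $g'$. The component of $\pi g$ of that weight is $\bar\pi g'$, which is non-zero by Lemma 4. So $\pi$ is injective on $\mathcal R\cap V$. Since $\bar\pi$ preserves weights, Lemma 4 also gives

$$\dim(\mathcal R\cap V)=\dim(\mathcal H\cap V)=\mu=\dim(U\cap V).$$

This proves bijectivity.

For an affine loop, repeat the argument with $V$ the polynomials of ordinary degree at most $d$. This space is $P$-invariant and graded by weight, and $\mathcal R$ and $\bar\pi$ respect the ordinary grading. So the bijection preserves degrees. ∎

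**Proof of Corollary 1.** By Lemma 2 and Theorem 1, $\nu(d)$ is the dimension of the degree-$d$ part of $\mathbb R[W]^K$. The displayed identity is the Molien–Weyl formula [9], and rationality follows from finite generation. The construction of $K$ uses only the set $\{A(r):r\in\Sigma\}$.

If $\rho=0$, then $\mathcal R$ consists of constants. If $\rho>0$, averaging a positive definite quadratic form over $K$ gives an element of $\mathcal R$ of degree $2$. ∎

**Proof of Theorem 2.** We use two published algorithms, both over the algebraic numbers.

- Given a constructible set of complex square matrices, one can compute the Zariski closure of the semigroup that it generates [12, Section 6].
- Given the equations of a linearly reductive matrix group, one can compute generators of its invariant ring [8].

*Computing $\rho$.* For $1\le t\le n$, compute the matrix

$$\Gamma_t=\mathbb E\big[(\wedge^tD(r))\otimes(\wedge^tD(r))\big]$$

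from the moments of $r$. We claim that its spectral radius is less than $1$ exactly when $t>\rho$.

Let $\Pi_k=D(r^{[k]})\cdots D(r^{[1]})$ and $a_k=\mathbb E\|\wedge^t\Pi_k\|_{\mathrm F}^2$, with the Frobenius norm. By independence, $\Gamma_t^k=\mathbb E[(\wedge^t\Pi_k)^{\otimes2}]$. So $a_k$ is a sum of entries of $\Gamma_t^k$, and every entry has modulus at most $a_k$. Hence the spectral radius is less than $1$ exactly when $a_k\to0$.

If $t\le\rho$, then $\wedge^ts\ne0$ on the compact set $S$. So $a_k$ is bounded away from $0$.

If $t>\rho$, use the norm $\|w\|_*=\max_{s\in S}\|(\wedge^ts)w\|$. Every $\wedge^ts$ has operator norm at most $1$ in this norm. Some $s\in S$ has $\wedge^ts=0$, and $s$ is a limit of finite products. By continuity and the definition of the support, there is $j$ such that $\|\wedge^t\Pi_j\|_*<1/2$ with positive probability. Thus $\mathbb E\|\wedge^t\Pi_j\|_*^2<1$. Submultiplicativity and independence give $a_k\to0$. This proves the claim, which determines $\rho$.

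*Computing $e$.* Enumerate the finite products $s$ of matrices $D(r)$ at algebraic points $r\in\Sigma$. Stop when $s$ has exactly $\rho$ eigenvalues of modulus $1$, counted with multiplicity, and put $e=e_s$.

The search stops. Indeed, these products are dense in $S$. Near an element of rank $\rho$, every matrix has at most $\rho$ eigenvalues of modulus $1$. An element $s\in S$ cannot have fewer, because $e_s\in S$.

*Computing $\mathcal R$.* If $\rho=0$, then $\mathcal R=\mathbb R$. Otherwise, let $Y$ be the complex Zariski closure of $\Sigma$. It is a known product of finite sets and lines. Apply the first algorithm to the constructible set $D(Y)\cup\{I\}$.

The result is the Zariski closure of $S$. It contains $S$, because Zariski closed sets are Euclidean closed. Conversely, the Zariski closure of $S$ is a monoid that contains $D(Y)$.

By elimination, compute the Zariski closure of the image of this set under $s\mapsto ese|_{W\otimes\mathbb C}$. This is the Zariski closure of $K$. It is an algebraic group, since $\det=\pm1$ on $K$. It is linearly reductive, since it has a Zariski dense compact subgroup. The second algorithm gives generators of its invariant ring. Their real and imaginary parts generate $\mathbb R[W]^K$, and composing with $e$ gives generators of $\mathcal R$.

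Finally, $m_g=P^{-k}\pi g$ is obtained by linear algebra on a space $V$ that contains $g$. The affine case follows from Lemma 2. ∎

## C Proofs of Section 5

**Lemma 5 (Bisection).** *A polynomial $w(x,y)$ satisfies*

$$2w(x,y)=w\big(\tfrac{x+y}2,y\big)+w\big(x,\tfrac{x+y}2\big)$$

*if and only if it is a linear combination of the polynomials $w_d=\sum_{i+j=d}x^iy^j$, $d\ge0$. These satisfy $w_d(x,0)=x^d$ and $w_d(x,x)=(d+1)x^d$.*

*Proof.* Iterating the equation $j$ times gives

$$w(x,y)=2^{-j}\sum_{i<2^j}w(z_i,z_{i+1}),\qquad z_i=x+i2^{-j}(y-x).$$

Letting $j\to\infty$ gives $w(x,y)=\int_0^1g(x+t(y-x))\,dt$, where $g(z)=w(z,z)$. Conversely, every such mean satisfies the equation. For $g(z)=z^d$, the mean is $w_d/(d+1)$. ∎

**Proof of Theorem 3.** We fix a prime $q$ and a scale $\kappa$, and put $p=p_1=1/q$ and $p_0=1-1/q$.

- For (a), take $q=2$ and $\kappa=2$.
- For (b), take an odd prime $q$ with $p_0(1+\varepsilon)>1$, and $\kappa=1/2$.

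A rational number is *$q$-integral* if its denominator is prime to $q$. Such numbers can be reduced modulo $q$.

*Step 1: functional equations.* Let $\deg Q\le\Delta$, and write

$$Q(a)=\sum_{|\beta|\le\Delta}c_\beta\prod_i(a_i+1)^{\beta_i},\qquad c_\beta\in\mathbb Z .$$

The unknowns are polynomials $f_\beta$ for $|\beta|\le\Delta$, and $g_\beta$ for $0<|\beta|\le\Delta$, in the variables $x_1,\dots,x_N,y$. For $\beta\ne0$, let $i$ be the least index with $\beta_i>0$. Let $\beta'$ be $\beta$ with that entry lowered by one. With brackets denoting substitution, impose

$$\begin{gathered}
2g_\beta=g_\beta\big[x_i\leftarrow\tfrac{x_i+y}2\big]+g_\beta\big[y\leftarrow\tfrac{x_i+y}2\big],\\
f_{\beta'}=g_\beta[y\leftarrow0],\qquad f_\beta=g_\beta[y\leftarrow x_i]
\end{gathered} \tag{4}$$

for all $\beta\neq0$, together with

$$f_0=f_0[y\leftarrow0],\qquad\sum_\beta c_\beta f_\beta=0. \tag{5}$$

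Let $\theta_i$ be the linear operator $x^\alpha\mapsto(\alpha_i+1)x^\alpha$. Apply Lemma 5 in the variables $x_i,y$, coefficientwise in the other variables. It shows that for each $f_{\beta'}\in\mathbb R[x]$, the equations (4) have exactly one solution $(g_\beta,f_\beta)$, and that $f_\beta=\theta_if_{\beta'}$. This solution is homogeneous of degree $d$ if $f_{\beta'}$ is.

So $f_0\in\mathbb R[x]$ determines all unknowns, and $f_\beta=\theta^\beta f_0$. Since $\sum_\beta c_\beta\theta^\beta x^\alpha=Q(\alpha)x^\alpha$, the last equation says that $f_0$ contains only monomials $x^\alpha$ with $Q(\alpha)=0$. Hence the solutions that are homogeneous of degree $d$ form a space of dimension $Z_Q(d)$.

Collect the unknowns in a column vector $\Phi$ of length $l$. The system has the form $\sum_ME_M(\Phi\circ M)=0$, with integer matrices $E_M$. Here $M$ ranges over the identity and the substitutions above. These have entries in $\frac12\mathbb Z$ and norm at most $2$.

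Replace every $M$ by $\kappa M$. On $H_d^l$, this multiplies the left side by $\kappa^d$. We obtain an operator

$$L\Phi=\sum_ME_M(\Phi\circ M),\qquad\dim\ker\big(L|_{H_d^l}\big)=Z_Q(d).$$

All $M$ are now $q$-integral. They are integer matrices in case (a), and have norm at most $1$ in case (b).

*Step 2: a fixed-point problem.* Equip $H_d$ with the Fischer inner product $\langle f,g\rangle=f(\partial)g$, and take orthogonal sums for vectors. The adjoint of $f\mapsto f\circ M$ is $f\mapsto f\circ M^{\mathsf T}$. This follows from $\langle f,(\xi\cdot z)^d\rangle=d!\,f(\xi)$, since powers of linear forms span $H_d$.

Put $\Theta=I-L^*L$. Then

$$\Theta\Phi=\Phi-\sum_{M,M'}E_{M'}^{\mathsf T}E_M\big(\Phi\circ MM'^{\mathsf T}\big)=:\sum_{j=1}^JB_j(\Phi\circ M_j).$$

The $B_j$ are integer $l\times l$ matrices, and neither they nor the $M_j$ depend on $d$. The $M_j$ have the integrality and norm properties stated at the end of Step 1.

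The operator $\Theta$ is self-adjoint on $H_d^l$, and its fixed space is $\ker L$. So its eigenvalue $1$ has algebraic multiplicity $Z_Q(d)$.

*Step 3: two matrices.* Let $\ell=2J+3$. Put $M_0=M_{J+1}=I$, and $M_t=0$ for $J+2\le t<\ell$. Take variables $z=(z_t)_{t\in\mathbb Z/\ell}$ with $z_t\in\mathbb R^{N+1}$, and define

$$(G_0z)_t=z_{t+1},\qquad(G_1z)_t=M_tz_t .$$

Then $G_0^\ell=I$ and $G_0^jG_1G_0^{-j}=\operatorname{diag}(M_{t+j})_t$. Some $M_t$ is zero, so

$$(G_1G_0^{-1})^\ell=0. \tag{6}$$

The matrices $M_t$ and $M_{t+J+1}$ are both non-zero only for $t=0$. Hence, for every integer $\mu\ge1$ and $1\le j\le J$,

$$G_1\,G_0^{\,j}\,G_1\,G_0^{\,J+1-j}\,G_1\,G_0^{\,\mu\ell-J-1}=\operatorname{diag}(M_j,0,\dots,0). \tag{7}$$

Take $\mu=1$ in case (a). In case (b), $\mu$ is chosen at the end. All words (7) have length $h=\mu\ell+3$. Write the $j$-th word as $G_{u(j,1)}\cdots G_{u(j,h)}$.

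On vectors of homogeneous polynomials of degree $d$ in $z$, define

$$\hat\Theta\Phi=\sum_jB_j\big(\Phi\circ\operatorname{diag}(M_j,0,\dots,0)\big).$$

The image of $\hat\Theta$ lies in the subspace of vectors that depend only on $z_0$. On that subspace, $\hat\Theta=\Theta$. So $\hat\Theta$ and $\Theta$ have the same non-zero eigenvalues, with multiplicities.

Now consider longer vectors $\Psi$. They have a component $\Phi$ at level $0$, and components $\Phi_{j,t}$ at level $t$, for $1\le j\le J$ and $1\le t<h$. Each component has length $l$. With the convention $\Phi_{j,0}=\Phi$, define $\Psi'=\Lambda\Psi$ by

$$\Phi'_{j,t}=\Phi_{j,t-1}\circ G_{u(j,t)}\quad(1\le t<h),\qquad\Phi'=\sum_jB_j\big(\Phi_{j,h-1}\circ G_{u(j,h)}\big).$$

Collecting terms gives

$$\Lambda\Psi=C_0(\Psi\circ G_0)+C_1(\Psi\circ G_1),$$

with square integer matrices $C_0,C_1$ that do not depend on $d$.

The operator $\Lambda$ shifts the $h$ levels cyclically. By (7), $\Lambda^h$ acts on level $0$ as $\hat\Theta$. Eliminating the other levels gives

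$$\det(I-\tau\Lambda)=\det(I-\tau^h\hat\Theta).$$

Compare the orders of vanishing at $\tau=1$. In degree $d$, the eigenvalue $1$ of $\Lambda$ has algebraic multiplicity $Z_Q(d)$.

*Step 4: the loop.* Introduce a vector $s$ of variables, with one variable for each entry of $\Psi$. On the state $(s,z)$, put

$$A_c=\operatorname{diag}\big(p_c^{-1}C_c^{\mathsf T},\,G_c\big),\qquad c\in\{0,1\}.$$

The pre-expectation $P$ preserves the polynomials that are homogeneous of degree $\sigma$ in $s$ and of degree $d$ in $z$. We find the multiplicity of the eigenvalue $1$ on each of these spaces, using the monomial basis.

- *Case $\sigma=1$.* We have $P(s^{\mathsf T}\Psi)=s^{\mathsf T}\Lambda\Psi$. So the multiplicity is $Z_Q(d)$.

- *Case $\sigma\ge2$.* Here $Pf(s,z)=\sum_cp_c^{1-\sigma}f(C_c^{\mathsf T}s,G_cz)$. Both $p_0^{-1}=q/(q-1)$ and $p_1^{-1}=q$ are $q$-integral and vanish modulo $q$. So $\det(I-P)\equiv1\pmod q$, and the multiplicity is $0$.

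- *Case $\sigma=0$ and $d\ge1$.* The operator $q(P-I)$ is $q$-integral. Modulo $q$, it is $f\mapsto f\circ G_1-f\circ G_0$. A homogeneous polynomial over $\mathbb F_q$ in its kernel satisfies $f=f\circ(G_1G_0^{-1})$. Iterating and using (6) gives $f=0$. So $\det(P-I)\neq0$, and the multiplicity is $0$.

By Lemma 1, $\nu(d+1)=Z_Q(d)$ for all $d\ge0$.

*Property (a).* For $q=2$, both $p_c^{-1}$ equal $2$, so $A_0$ and $A_1$ are integer matrices. The numbers $l,J,\ell,h$ depend only on $N$ and $\Delta$.

*Property (b).* We have $\|G_0\|_2,\|G_1\|_2\le1$. Every word (7) starts with $G_1G_0$. So $C_0$ vanishes on level $0$, and $C_1$ vanishes on level $1$. Both shift the levels cyclically, so both are nilpotent. Hence all eigenvalues of $A_0$ and $A_1$ have modulus at most $1$.

It remains to reduce the norms of the matrices $p_c^{-1}C_c$. Together they describe $J$ cycles of $h$ edges, which share only level $0$. Edge $t$ of cycle $j$ carries the scalar weight $1/p_{u(j,t)}$, and the last edge also carries $B_j$. Each word (7) contains $G_1$ three times. So the scalar weights along each cycle have product $p_0^{3-h}p_1^{-3}$.

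Rescaling the variables at levels $1,\dots,h-1$ does not change $\nu$. It replaces the weights on each cycle by any positive rationals with the same product. Give the first edge weight $1/J$, and the next $h-2$ edges weight $1+\varepsilon$. The last edge then carries

$$J\,p_0\,p_1^{-3}\,\big(p_0(1+\varepsilon)\big)^{2-h}B_j .$$

Since $p_0(1+\varepsilon)>1$, we can compute $\mu$ such that this matrix has norm at most $1/J$ for all $j$.

Each rescaled matrix $p_c^{-1}C_c$ is an orthogonal direct sum of maps from one level to the next. The first and the last of these have norm at most $1$. The others have norm at most $1+\varepsilon$. Transposition preserves the norm, so $\|A_c\|_2\le1+\varepsilon$. ∎

**Proof of Corollary 2.** By Lemma 1, each $\nu(d)$ is computable. A non-constant invariant exists exactly when $\nu(d)>0$ for some $d\ge1$. So the problem is in $\Sigma^0_1$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is a fixed integer polynomial $Q(a_0,a_1,\dots,a_N)$ such that

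$$\{a_0\in\mathbb N:\ Q(a_0,\alpha)=0\text{ for some }\alpha\in\mathbb N^N\}$$

is $\Sigma^0_1$-complete. Applying Theorem 3 to $Q(a_0,\cdot)$ proves hardness in both classes. In case (a), the dimension does not depend on $a_0$. A computable degree bound would make the problem decidable. Additive noise does not change the operators $P_d$, so it does not change $\nu$.

For the last statement, take a loop of type (a). Add a variable $t$ with the update $t:=4t$, and use the guard $0<t<1$. The runtime is then a finite number determined by the input.

On polynomials of degree $j\ge1$ in $t$, the new pre-expectation is $4^j$ times the old one. Twice the old one is an integer matrix, so the new one vanishes modulo $2$. It therefore has no eigenvalue $1$ there, and $\nu$ is unchanged. By Proposition 1, the sound polynomials are exactly the invariants. ∎
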